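# The Cost of Stopping Early in Pattern Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—To compute the pattern maximum likelihood (PML) distribution, Acharya, Das, Orlitsky and Pan enlarge the alphabet until the highest pattern probability stops growing. They assume that it grows strictly up to the optimal alphabet size. We disprove this assumption. For every $\epsilon>0$ there are $\delta>0$ and arbitrarily long patterns, of length $n$ with $m$ distinct symbols, whose highest probability is the same for all alphabet sizes from $m$ to $m+n^\delta$, yet whose PML probability is larger by a factor of at least $\exp(n^{1/(2e-1)-\epsilon})$. The number of distinct multiplicities in these patterns is bounded in terms of $\epsilon$. We prove that the exponent $1/(2e-1)$ is optimal when the search stops at its first step and the number of distinct multiplicities is bounded. With any number of distinct multiplicities, stopping at the first step loses a factor of at most $\exp(O(n^{1/e}\ln^2 n))$.**

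## I. INTRODUCTION

Pattern maximum likelihood (PML) estimates the probability multiset of a source from the way symbols repeat in a sample. The repetitions are recorded by the *pattern*, in which the $i$th new symbol is renamed $i$. For instance, *banana* becomes 123232. A PML distribution is one under which the observed pattern is most likely [2]. It yields good estimates of symmetric properties [4], but it is known explicitly only for special patterns [2, 3] and is usually approximated [5, 6].

A PML distribution may use symbols that were never observed, so its alphabet size $\hat k$ must be found as well. Consider a length-$n$ pattern with $m$ distinct symbols, and let $L_k$ be its highest probability over alphabets of size at most $k$. Acharya, Das, Orlitsky and Pan [1] try $k=m,m+1,\ldots$ and stop at the first tie. They rely on their Assumption A2:

> $L_k$ is strictly increasing for $m\le k\le\hat k$.

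Their program also caps the number of distinct probabilities. To isolate A2, we impose no such cap.

The closest earlier results are the bounds on $\hat k$ in [2]. For example, $\hat k=m$ when every multiplicity exceeds $\log_2(m+1)$. These bounds do not describe $L_k$ for $k<\hat k$, and to our knowledge A2 has remained open.

We show that A2 is false. In Section III we give a criterion for $L_k$ to stay exactly constant over a long range and to rise afterwards. Informally, $j$ unseen symbols change the likelihood by a factor of about $\rho^j/\sqrt{2\pi j}$. When $\rho$ is slightly above 1, this factor stays below 1 for a long time and then grows exponentially.

In Section IV we show that two distinct multiplicities suffice to lose a factor $\exp(n^{1/e^2-\epsilon})$, and that a number depending only on $\epsilon$ suffices to lose $\exp(n^{1/(2e-1)-\epsilon})$. In both cases the search stops at $k=m$, even if it waits for $n^\delta$ consecutive ties, for a small $\delta>0$.

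In Section V we bound the loss of all patterns with $L_{m+1}=L_m$. The exponent is at most $1/e\approx0.368$ in general. It is at most $1/(2e-1)\approx0.225$ when the number of distinct multiplicities is bounded, which matches the construction.

Our proofs compare PML with maximum likelihood for Poisson mixtures, using Lindsay's optimality condition [7]. Convex relaxations of PML appear in [6], and the relation between the two estimators is discussed in [8].

## II. NOTATION

### A. Profiles and the loss

The *profile* $\varphi$ of a pattern $\overline\psi$ lists, for each $\mu\ge1$, the number $\varphi_\mu$ of symbols of multiplicity $\mu$. The profile of one symbol of multiplicity $\mu$ is denoted $\mathbf 1_\mu$. The PML probability is $L_\infty=\sup_kL_k$, and the *loss* is
$$\Gamma(\varphi)=\ln(L_\infty/L_m).$$
The patterns we construct have no singletons. Allowing a continuous part, as [1] does, would therefore not change their $L_k$.

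### B. Configurations

For $\lambda\ge0$ and real $\mu>0$, let $g_0(\lambda)=e^{-\lambda}$ and
$$g_\mu(\lambda)=(\lambda/\mu)^\mu e^{\mu-\lambda}=e^{-I(\mu,\lambda)},\qquad I(\mu,\lambda)=\int_\mu^\lambda\Big(1-\frac\mu s\Big)ds .$$
Each $g_\mu$ attains its maximum, 1, at $\lambda=\mu$. For $\mu\ge1$ and $\theta>0$,
$$g_\mu(\lambda)\le e\lambda/\mu,\qquad \theta^\mu g_\mu(\lambda)=e^{-(1-\theta)\lambda}g_\mu(\theta\lambda).\tag{1}$$

A *configuration* $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_k)$ is a list of nonnegative reals, called *atoms*. A *labeling* $X$ gives label $\mu$ to exactly $\varphi_\mu$ atoms for each $\mu\ge1$, and label 0 to the rest. Define
$$W(\boldsymbol\lambda;\varphi)=\sum_X\prod_i g_{X_i}(\lambda_i).$$
If $s=\sum_i\lambda_i$ and $P=\boldsymbol\lambda/s$, then $W=c(\varphi)s^ne^{-s}P(\overline\psi)$. Hence the maximum $W_k(\varphi)$ over $k$ atoms is attained at $s=n$, and equals $L_k$ times a factor depending only on $\varphi$. We write $M=W_m$ and $W_\infty=\sup_kW_k$.

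Concatenating configurations shows that $M$ and $W_\infty$ are supermultiplicative in $\varphi$. Since $M(\mathbf 1_\mu)=1$, adding a symbol never decreases $M$.

### C. Basic bounds

For finitely many weights $t_\mu\ge0$, $\mu\ge1$, let $f=\sum_\mu t_\mu g_\mu$ and $t^\varphi=\prod_\mu t_\mu^{\varphi_\mu}$. Let $\mathrm{Poi}(\nu;s)=e^{-\nu}\nu^s/s!$. Stirling's formula gives
$$-\ln\mathrm{Poi}(\nu;s)\le (s-\nu)^2/\nu+1+\ln(s+1),\tag{2}$$
and the first term is at most 1 when $s=\lfloor\nu\rfloor$.

**Lemma 1.** *(a) $t^\varphi W(\boldsymbol\lambda;\varphi)\le\prod_i(g_0+f)(\lambda_i)$. If there are exactly $m$ atoms, $g_0$ may be omitted.*

*(b) Let $\pi$ be a finite measure on $[0,\infty)$ and $\nu_\mu=\int g_\mu\,d\pi$. Then*
$$t^\varphi M(\varphi)\ge e^{-\int(1-f)d\pi}\prod_{\mu\ge1}\mathrm{Poi}(t_\mu\nu_\mu;\varphi_\mu),$$
*and $t^\varphi W_\infty(\varphi)$ is at least $e^{\nu_0}$ times the right side.*

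*Proof:* For (a), expand the product. For (b), draw the atoms from a Poisson process of intensity $\pi$, with total mass $|\pi|$. Configurations with $m+j$ atoms contribute
$$e^{-|\pi|}\,\frac{\nu_0^j}{j!}\prod_{\mu\ge1}\frac{\nu_\mu^{\varphi_\mu}}{\varphi_\mu!}$$
to the expectation of $W$. The term $j=0$ is at most $M$, and the sum over $j$ is at most $W_\infty$. ∎

Give each labeling a probability proportional to its term in $W$, and let $p_{i\mu}=\Pr(X_i=\mu)$. Then $\sum_ip_{i\mu}=\varphi_\mu$ for $\mu\ge1$.

**Lemma 2.** *If $\boldsymbol\lambda$ attains $W_k$, where $k\ge m$, then every positive atom satisfies*
$$p_{i\mu}\le g_\mu(\lambda_i)\ \ (\mu\ge0),\qquad \mathbb EX_i=\lambda_i,\qquad \mathbb E[X_i\mid X_i>0]\le\lambda_i+1 .$$

*Proof:* Moving $\lambda_i$ to $z$ multiplies $W$ by $\sum_\mu p_{i\mu}g_\mu(z)/g_\mu(\lambda_i)$, which must be at most 1. Taking $z=\mu$ gives the first claim. The first two derivatives at $z=\lambda_i$ give $\mathbb EX_i=\lambda_i$ and $\mathbb E[X_i(X_i-1)]\le\lambda_i^2$. By Jensen's inequality,
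$$\mathbb E[X_i(X_i-1)]\ge\lambda_i\big(\mathbb E[X_i\mid X_i>0]-1\big),$$
which gives the last claim. ∎

## III. PATTERNS WITH A PLATEAU

Fix rationals $1=\xi_0<\xi_1<\cdots<\xi_T$ with $\xi_1>e$, and fix
$$0<\kappa<\min\{1,\ \xi_1(\ln\xi_1-1)\}.$$
Let $a\to\infty$ through values for which all $\mu_l=\xi_la$ are integers. In this section and the next, asymptotic notation refers to this limit. Put
$$\gamma=e^{-a},\qquad \tau=e^{-\kappa a},\qquad J=\lfloor 1/(10\tau)\rfloor,$$
$$y_0=1-\gamma+\tau\gamma,\qquad \tilde y=1-\gamma+2\tau\gamma .$$

Let $B_l=[\mu_l-1,\mu_l+1]$. On $B_i$,
$$g_{\mu_l}=\Theta\big(e^{-aI(\xi_l,\xi_i)}\big).\tag{3}$$
Since $I(\xi_1,1)=1+\xi_1(\ln\xi_1-1)>1+\kappa$, we have $g_{\mu_l}=o(\tau\gamma)$ on $B_0$ for $l\ge1$.

At every point, all but at most one of $g_0,g_{\mu_0},\ldots,g_{\mu_T}$ are $e^{-\Omega(a)}$. Also $g_{\mu_l}\le1-\Omega(1/a)$ outside $B_l$. Hence, outside $\bigcup_lB_l$,
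$$\sum_lg_{\mu_l}(\lambda)<1,\qquad\text{and}\qquad g_0(\lambda)+\sum_lg_{\mu_l}(\lambda)<1\ \text{ if }\lambda\ge1.\tag{4}$$

We consider profiles with $r$ symbols of multiplicity $a$, and $s_l$ symbols of multiplicity $\mu_l$ for $1\le l\le T$, where
$$\sum_{l\ge1}s_le^{-\mu_l}\to0.\tag{5}$$
With the $s_l$ given, write $M_r$ for the value of $M$ at this profile.

**Lemma 3.** *Assume (5), and suppose $M_{r-\ell}\le\tilde y^{\,\ell}M_r$ for $0\le\ell\le r$. Then $L_m=L_{m+J}$ for large $a$.*

*Proof:* Take a configuration attaining $W_{m+J}$ and discard its zero atoms. Suppose $m+j$ atoms remain, with $1\le j\le J$. We show that its value is below $M_r$, a contradiction.

By Lemma 2, every atom is at least $a-1$ and satisfies $g_0+\sum_lg_{\mu_l}\ge1$. By (4), it lies in some $B_l$. Call the atoms in $B_0$ *light* and the others *heavy*.

By Lemma 2 again, an atom in $B_l$ has label $\mu_l$ with probability $1-o(1)$. So for $l\ge1$ there are at most $2s_l$ such atoms, and (5) gives
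$$\sum_{\rm heavy}g_0(\lambda_i)=o(1).$$

Fix the labels of the light atoms, $\ell$ of which equal $a$, and fix the set of heavy atoms labeled 0. The other heavy atoms all receive positive labels. Since $M$ is monotone, their labelings have total weight at most $M_{r-\ell}\le\tilde y^{\,\ell}M_r$. Exactly $j$ labels are 0, so
$$\frac{W}{M_r}\le[x^j]\prod_{\rm light}\big(b_i+xg_0(\lambda_i)\big)\prod_{\rm heavy}\big(1+xg_0(\lambda_i)\big),\tag{6}$$
where $b_i=\tilde yg_a(\lambda_i)+\sum_{l\ge1}g_{\mu_l}(\lambda_i)$ and $[x^j]$ extracts a coefficient.

For a light atom let $w_i=(1-3\tau)g_0(\lambda_i)$ and $d=|\lambda_i-a|\le1$. Then $g_0(\lambda_i)\le\gamma(1+2d)$ and $g_a(\lambda_i)\le1-d^2/(3a)$. Hence
$$b_i+w_i\le1-\tau\gamma+2\gamma d-\frac{d^2}{4a}+o(\tau\gamma)\le1-\tau\gamma+4a\gamma^2+o(\tau\gamma)\le1 .$$

Let $Z$ be a sum of independent Bernoulli variables with means $w_i$. Multiply (6) by $(1-3\tau)^j$ and replace each $b_i$ by $1-w_i$. The heavy product has constant term 1, and its other coefficients sum to $o(1)$. Thus
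$$(1-3\tau)^j\,W/M_r\le\Pr(Z=j)+o(1).$$

Since all $w_i\le1/2$,
$$\Pr(Z\text{ odd})=\tfrac12-\tfrac12\prod_i(1-2w_i)\le\tfrac12,$$
$$\Pr(Z\text{ even},\,Z>0)=\tfrac12+\tfrac12\prod_i(1-2w_i)-\prod_i(1-w_i)\le\tfrac12 .$$
So $\Pr(Z=j)\le1/2$. As $(1-3\tau)^j\ge0.7$, we obtain $W<M_r$. ∎

Next we choose weights $y_1,\ldots,y_T$ for $f=\sum_{l=0}^Ty_lg_{\mu_l}$. The map
$$y_l\mapsto y_l+1-\max_{B_l}f\qquad(1\le l\le T)$$
is continuous and sends $[1/2,1]^T$ to itself, so it has a fixed point by Brouwer's theorem. There, $\max_{B_l}f=1$ for each $l\ge1$. Let $z_l\in B_l$ attain this maximum. On $B_0$ we have $f\le y_0+o(\gamma)<1$, so (4) gives $f\le1$ everywhere.

Define
$$A(r)=y_0^r\,M_r\prod_{l\ge1}y_l^{s_l}.$$
Lemma 1(a) gives $A(r)\le1$. For a measure $\pi$ on $\{z_1,\ldots,z_T\}$, put $\nu_l(\pi)=\int g_{\mu_l}d\pi$. Lemma 1(b) gives
$$A(r)\ge\mathrm{Poi}\big(y_0\nu_0(\pi);r\big)\prod_{l\ge1}\mathrm{Poi}\big(y_l\nu_l(\pi);s_l\big).\tag{7}$$

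The next lemma reduces our task to finding two distant values of $r$ at which $A$ is not too small.

**Lemma 4.** *Assume (5). Let $0\le r_1<r_2$ and $R=r_2-r_1$. Suppose that $\ln(R+2)$, $-\ln A(r_1)$ and $-\ln A(r_2)$ are all $o(\tau\gamma R)$. Then for large $a$, some $r\in(r_1,r_2]$ gives a profile with*
$$L_m=L_{m+J}\qquad\text{and}\qquad\Gamma\ge\tau\gamma R/2 .$$

*Proof:* Let $r$ maximize $\tilde y^{\,r}M_r$ over $0\le r\le r_2$. Lemma 3 then gives the plateau. Moreover,
$$(\tilde y/y_0)^{r_2-r}\le A(r)/A(r_2)\le1/A(r_2),$$
and $\ln(\tilde y/y_0)\ge\tau\gamma$. Hence $\ell=r-r_1=(1-o(1))R$.

Apply Lemma 1(b) with the single weight $t_a=1$ and with $\pi$ a mass $\ell$ at $a$. It gives
$$\ln W_\infty(\ell\,\mathbf 1_a)\ge\gamma\ell-O(\ln(\ell+2)).$$
By supermultiplicativity, $W_\infty$ at our profile is at least $M_{r_1}W_\infty(\ell\,\mathbf 1_a)$. Also $M_{r_1}/M_r\ge y_0^\ell A(r_1)$. Therefore
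$$\Gamma\ge\ell(\gamma+\ln y_0)-o(\tau\gamma R)=(1-o(1))\,\tau\gamma R.\qquad∎$$

## IV. LOWER BOUNDS ON THE LOSS

Two multiplicities are enough to refute A2.

**Theorem 5.** *Let $\delta,\epsilon>0$ with $2\delta+\epsilon<e^{-2}$. There are arbitrarily long patterns with two distinct multiplicities for which*
$$L_m=L_{m+\lfloor n^\delta\rfloor}\qquad\text{and}\qquad\Gamma\ge n^{e^{-2}-2\delta-\epsilon}.$$

*Proof:* Take $T=1$, $\xi_1$ close to $e^2$, $\kappa$ slightly above $\xi_1\delta$, and a small $h>0$. Let $\pi$ be a mass $N=e^{(\xi_1-h)a}$ at $z_1$. Set
$$s_1=\lfloor y_1\nu_1(\pi)\rfloor,\qquad r_2=\lfloor y_0\nu_0(\pi)\rfloor,\qquad R=\lfloor\tau\gamma r_2/a\rfloor,\qquad r_1=r_2-R .$$
Then (5) holds. By (3), $r_2=\Theta(e^{(1+\ln\xi_1-h)a})$, so
$$\tau\gamma R=\Theta\big(e^{(\ln\xi_1-1-h-2\kappa)a}/a\big),$$
and the exponent is positive. By (7) and (2), both $-\ln A(r_1)$ and $-\ln A(r_2)$ are $O(a+R^2/r_2)=o(\tau\gamma R)$.

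Lemma 4 applies, and the resulting pattern has $n=\Theta(aN)$. Thus $J\ge n^\delta$. As $\xi_1\to e^2$, $h\to0$ and $\kappa\to e^2\delta$, the exponent of $n$ in the bound on $\Gamma$ tends to $e^{-2}-2\delta$. ∎

In this proof, changing $r$ causes a Poisson mismatch at multiplicity $a$. To do better, we pass the mismatch along a chain of multiplicities to one with many more symbols, where it costs less.

**Theorem 6.** *For every $\epsilon>0$ there are $D$ and $\delta>0$, and arbitrarily long patterns with at most $D$ distinct multiplicities, for which*
$$L_m=L_{m+\lfloor n^\delta\rfloor}\qquad\text{and}\qquad\Gamma\ge n^{1/(2e-1)-\epsilon}.$$

*Proof:* Fix a rational $0<h\le1/20$ and a rational $\xi_1\in(e,e+h)$. Let $\xi_l=\xi_1+(l-1)h$, and let $T$ be the first index with $\xi_T\ge20$. Take $\kappa<h$.

Define $\sigma_0,\ldots,\sigma_T$ by $\sigma_1=0$ and $\sigma_{l+1}-\sigma_l=I(\xi_l,\xi_{l+1})$. For $l\ge1$ this difference is at most $h^2/5$. Hence
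$$\sigma_0\ge2-e-h,\qquad \sigma_T\le4h,\qquad \sigma_l\le\xi_l-\xi_1\ \ (l\ge1).$$
Splitting the integral that defines $I$ at the points $\xi_j$ shows that
$$I(\xi_l,\xi_i)\ge\sigma_i-\sigma_l,$$
with equality exactly when $i\in\{l,l+1\}$.

Let $G_{li}=g_{\mu_l}(z_i)$ for $0\le l\le T$ and $1\le i\le T$. By (3), the scaled entry $G_{li}e^{a(\sigma_i-\sigma_l)}$ is $\Theta(1)$ for $i\in\{l,l+1\}$, and is $o(1)$ otherwise. Consider the equations
$$\sum_iG_{li}e^{a(\sigma_i-\sigma_l)}w_i=0\qquad(1\le l<T)$$
with $w_1=1$. Their matrix in $w_2,\ldots,w_T$ is an $o(1)$ perturbation of a bounded triangular matrix with diagonal entries $\Theta(1)$. So they have a solution with all $w_i=O(1)$.

The numbers $v_i=e^{a(e+\sigma_i)}w_i$ therefore satisfy
$$\sum_iG_{li}v_i=0\quad(1\le l<T),\qquad \sum_iG_{0i}v_i=\Theta\big(e^{a(e+\sigma_0)}\big),$$
$$\sum_iG_{li}|v_i|=O\big(e^{a(e+\sigma_l)}\big)\quad(0\le l\le T).\tag{8}$$

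Let $N=e^{(2e-1+10h)a}$, which is $o(e^{5a})$. Let $\pi_2$ put mass $|v_i|$ at each $z_i$, and an additional mass $N$ at $z_T$. Obtain the nonnegative measure $\pi_1$ from $\pi_2$ by subtracting $v_i$ at each $z_i$. Set
$$s_l=\lfloor y_l\nu_l(\pi_2)\rfloor\quad(l\ge1),\qquad r_i=\lfloor y_0\nu_0(\pi_i)\rfloor\quad(i=1,2).$$

We check (5). By (8), $s_l\le NG_{lT}+O(e^{a(e+\sigma_l)})$. The second term is $o(e^{\mu_l})$, because $e+\sigma_l-\xi_l\le e-\xi_1<0$. If $\xi_l\ge5$, so is the first, because $N=o(e^{5a})$. If $\xi_l<5$, the first tends to 0, because $I(\xi_l,\xi_T)\ge I(5,20)>8$.

By (8), $R=\Omega(e^{(2-h)a})$, so
$$\tau\gamma R=\Omega\big(e^{(1-h-\kappa)a}\big).$$

Apply (7) with $\pi_i$ to $A(r_i)$, and use (2). Every count equals the floor of its Poisson mean, except possibly $s_T$ under $\pi_1$. That mean is $\Omega(N)$ and differs from $s_T$ by $O(e^{(e+4h)a})$. Hence
$$-\ln A(r_i)=O\big(a+e^{(2e+8h)a}/N\big)=O\big(e^{(1-2h)a}\big)=o(\tau\gamma R).$$

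Lemma 4 now gives a pattern with at most $T+1$ distinct multiplicities and length $n=\Theta(aN)$. For large $a$ it satisfies
$$J\ge n^{\kappa/5},\qquad\Gamma\ge e^{(1-2h)a}\ge n^{(1-2h)/(2e-1+11h)}.$$
Choosing $h$ small completes the proof. ∎

## V. UPPER BOUNDS ON THE LOSS

We now consider any pattern of length $n\ge3$ with $L_{m+1}=L_m$. The tie forces small multiplicities to be rare.

**Lemma 7.** *Suppose $L_{m+1}=L_m$, and let $\boldsymbol\lambda$ attain $M(\varphi)$. Then $U=\sum_ie^{-\lambda_i}=O(\ln n)$. Moreover, uniformly in $\mu\ge1$ and $0<\theta\le1$,*
$$\varphi_\mu\theta^\mu=O(n^\theta\ln n).\tag{9}$$

*Proof:* All labels are positive, so $\lambda_i=\mathbb EX_i\ge1$. Append an atom $z$. Exactly one atom is now labeled 0, and $W$ cannot increase. Hence
$$1\ge g_0(z)+\sum_ie^{-\lambda_i}\,\mathbb E\big[(z/\lambda_i)^{X_i}\big]e^{\lambda_i-z}\ge\sum_ie^{-\lambda_i}g_{\lambda_i}(z),$$
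by Jensen's inequality.

If $\lambda_i\in[z-1,z]$, then $g_{\lambda_i}(z)\ge e^{-1/2}$. So the atoms in any unit interval contribute at most $\sqrt e$ to $U$. The atoms above $\ln n$ contribute at most 1 in total, which proves the first claim.

By Lemma 2, (1) and Hölder's inequality,
$$\varphi_\mu\theta^\mu\le\sum_i\theta^\mu g_\mu(\lambda_i)\le\sum_ie^{-(1-\theta)\lambda_i}\le U^{1-\theta}n^\theta.\qquad∎$$

This lets us discard multiplicities below any constant $\mu_*$. Let $\varphi'$ be the remaining profile, and let $b$ be the number of discarded symbols. Taking $\theta=1/\ln n$ in (9) gives $b=O(\ln^{\mu_*}n)$.

In a configuration with sum $n$, (1) gives $\sum_ig_\mu(\lambda_i)\le en$ for $\mu\ge1$. Sum over the choice of atoms that receive the discarded labels. We find a subconfiguration $\boldsymbol\lambda'$, with $b$ fewer atoms, such that
$$W(\boldsymbol\lambda;\varphi)\le(en)^b\,W(\boldsymbol\lambda';\varphi').\tag{10}$$
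Since $M(\varphi)\ge M(\varphi')$, it follows that
$$\Gamma(\varphi)\le\Gamma(\varphi')+b\ln(en).\tag{11}$$

**Theorem 8.** *Every pattern with $L_{m+1}=L_m$ has $\Gamma=O(n^{1/e}\ln^2n)$.*

*Proof:* Take $\mu_*=2$. Let $\boldsymbol\lambda$ attain $W_k(\varphi')$ for some $k$, and discard its zero atoms. Summing over the set of atoms labeled 0 gives
$$W_k(\varphi')\le M(\varphi')\prod_i(1+e^{-\lambda_i}).$$

By Lemma 2, $\lambda_i\ge1$ and $p_{i0}\le1/e$. That lemma and Jensen's inequality give
$$\sum_{\mu\ge1}p_{i\mu}e^{-\mu}\ge(1-1/e)\,e^{-\lambda_i-1}\ge e^{-\lambda_i}/5 .$$
Summing over $i$ yields $\Gamma(\varphi')\le5\sum_\mu\varphi_\mu e^{-\mu}$.

The terms with $\mu>\ln n$ total at most 1. Each other term is $O(n^{1/e}\ln n)$ by (9). Now apply (11). ∎

For the sharp bound we need an interpolation lemma. Given weights $t$ and a vector $\zeta$, write $f[\zeta]=\sum_\mu\zeta_\mu t_\mu g_\mu$. For a smooth function $v$, let $\|v\|$ be the largest supremum, over $s\ge0$, of the absolute values of the derivatives of $s\mapsto v(s^2)$ of orders $0,\ldots,D$.

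**Lemma 9.** *For every $D$ there are $\mu_*$ and $C$ with the following property. Suppose at most $D$ weights $t_\mu$ are nonzero, all at integers $\mu\ge\mu_*$, and $f\le1$ on $[0,\infty)$. Then for every $v$ with $\|v\|<\infty$ there is a $\zeta$ such that*
$$|\zeta_\mu|\le C\|v\|\qquad\text{and}\qquad|v-f[\zeta]|\le C\|v\|\sqrt{1-f}.$$

*Proof:* We regard all functions as functions of $s=\sqrt\lambda$. For complex $s$,
$$|g_\mu(s^2)|=g_\mu(|s|^2)\,e^{2(\mathrm{Im}\,s)^2}\le\exp\big(2(\mathrm{Im}\,s)^2-(|s|-\sqrt\mu)^2\big).\tag{12}$$
By Cauchy's estimate, $\|g_\mu\|$ is bounded uniformly in $\mu$. As $\mu\to\infty$, $g_\mu((\sqrt\mu+w)^2)\to e^{-2w^2}$ locally uniformly for complex $w$.

If the lemma fails, there is a sequence of instances with $\|v\|=1$ in which both the smallest multiplicity and the required constant tend to infinity. Note that $t_\mu\le1$. Pass to a subsequence along which the number of multiplicities is constant, the weights converge, and all differences $\sqrt\mu-\sqrt{\mu'}$ converge in $[-\infty,\infty]$. Put two multiplicities in the same *group* when this limit is finite.

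Center the coordinate $w$ at one member of a group. By (12), $f$ converges locally uniformly in $\mathbb C$ to a function
$$F(w)=\sum_{j=1}^dc_je^{-2(w-w_j)^2},$$
with distinct real $w_j$ and positive $c_j$, and $F\le1$ on $\mathbb R$.

Applying $\prod_j(\frac{d}{dw}-4w_j)$ to $e^{2w^2}(1-F)$ leaves $e^{2w^2}$ times a polynomial of degree $d$. By Rolle's theorem, $1-F$ has at most $2d$ real zeros, counted with multiplicity. All have even order. Write $2d'$ for their total order, so that $d'\le d$.

Near a zero of order $2q$, Hurwitz's theorem gives exactly $2q$ complex zeros of $1-f$. Since $1-f\ge0$ on the real axis, they form $q$ conjugate pairs, where a real double zero counts as a pair. Call the real parts $x_1,\ldots,x_q$ of these pairs *nodes*. On a real neighborhood of fixed size,
$$1-f\ge c\prod_i(s-x_i)^2,$$
with $c>0$ fixed along the sequence. Outside these neighborhoods, convergence and (12) bound $1-f$ below by a positive constant.

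In each group choose $d'$ multiplicities with distinct limiting centers and positive limiting weights. Let $\zeta$ be supported on the chosen multiplicities. Require $v-f[\zeta]$ to vanish at all nodes, counted with multiplicity, and express these conditions by divided differences within each neighborhood.

This is a square linear system with bounded right side. Its matrix converges to a block-diagonal matrix, with one block per group. Each block is invertible, because a nontrivial combination of $d'$ exponentials $e^{4w_jw}$ has at most $d'-1$ real zeros. Hence $\zeta$ is bounded, and so is $\|v-f[\zeta]\|$.

The interpolation remainder formula now gives $|v-f[\zeta]|=O(\prod_i|s-x_i|)$ on each neighborhood. Elsewhere $|v-f[\zeta]|=O(1)$. So one constant works along the subsequence, a contradiction. ∎

**Theorem 10.** *Fix $D$ and $\epsilon>0$. For large $n$, every length-$n$ pattern with at most $D$ distinct multiplicities and $L_{m+1}=L_m$ has*
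$$\Gamma\le n^{1/(2e-1)+\epsilon}.$$

*Proof:* Fix a small $\alpha>0$ and put $\theta=e^{-1+\alpha}$. Choose $\mu_*$ large in terms of $D$ and $\alpha$. By (11), it suffices to bound $\Gamma(\varphi')$. Below, $\mu$ ranges over the multiplicities of $\varphi'$, and implied constants may depend on $D$ and $\alpha$.

Let $\pi$ maximize $-|\pi|+\sum_\mu\varphi_\mu\ln\int g_\mu d\pi$ over finite measures on $[0,n]$, and put $t_\mu=\varphi_\mu/\int g_\mu d\pi$. As in [7], adding a point mass shows that $f\le1$ on $[0,n]$, and rescaling $\pi$ shows that $\int(1-f)d\pi=0$. Beyond $n$, $f$ decreases. Thus $u=1-f$ is nonnegative everywhere.

Lemma 1(b) and (2) give $\ln(t^{\varphi'}M(\varphi'))\ge-O(\ln n)$. Apply (10) to the configuration of Lemma 7, and use $M(\varphi)\ge M(\varphi')$. We obtain a subconfiguration $\boldsymbol\lambda'$, with one atom per symbol of $\varphi'$, such that
$$t^{\varphi'}M(\varphi')\ge t^{\varphi'}W(\boldsymbol\lambda';\varphi')\ge e^{-E},\qquad E=\ln^{O(1)}n .$$

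Suppose a vector $\eta$ satisfies
$$|\eta_\mu|\le1/2\qquad\text{and}\qquad f[\eta]+u\ge g_0\ \text{ on }[0,\infty).\tag{13}$$
Apply Lemma 1(a) to an arbitrary configuration with weights $t_\mu(1-\eta_\mu)$, and to $\boldsymbol\lambda'$ with weights $t_\mu(1+\eta_\mu)$. This gives
$$\Gamma(\varphi')\le E-\sum_\mu\varphi_\mu\ln(1-\eta_\mu),$$
$$\sum_\mu\varphi_\mu\ln(1+\eta_\mu)\le E+\sum_i(f[\eta]-u)(\lambda_i').$$
Together these imply
$$\Gamma(\varphi')\le2E+2\sum_\mu\varphi_\mu\eta_\mu^2+\sum_i(f[\eta]-u)(\lambda_i').\tag{14}$$

We construct $\eta$ starting from $\beta_\mu=\theta^\mu$. By (1),
$$f[\beta](\lambda)=e^{-(1-\theta)\lambda}f(\theta\lambda)\le e^{-(1-\theta)\lambda}.$$
We claim that
$$f[\beta]+u/2\ge g_0\qquad\text{for }\lambda\ge2.\tag{15}$$
This is clear where $f\le1/2$. Elsewhere, $t_\mu g_\mu(\lambda)\ge1/(2D)$ for some $\mu$. Since $\mu_*$ is large, this forces $\lambda\ge(1-\alpha/2)\mu$, and then
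$$f[\beta](\lambda)\ge\theta^\mu/(2D)\ge e^{-(1-\alpha/2)\mu}\ge e^{-\lambda}.$$

Let $H=(\ln n)/(2-\theta)$. Let $\chi$ be a translate of a fixed smooth step function, rising from 0 on $[0,H]$ to 1 on $[H+1,\infty)$. Put $v=\chi\cdot(f[\beta]-g_0)$. The formula for $f[\beta]$ gives
$$\|v\|=O\big(H^De^{-(1-\theta)H}\big).$$
Take $\zeta$ from Lemma 9 and set $\omega=C^2\|v\|^2$. Then
$$|\zeta_\mu|\le\sqrt\omega,\qquad|v-f[\zeta]|\le u/4+\omega,\qquad n\omega\le n^{\theta/(2-\theta)}\ln^{O(1)}n .$$

Define $\eta_\mu=\beta_\mu-\zeta_\mu+\omega$. For large $n$ we have $|\eta_\mu|\le1/2$ and $\omega\le1/4$. Since $f[\eta]=f[\beta]-f[\zeta]+\omega(1-u)$,
$$-u/2\le f[\eta]-(1-\chi)f[\beta]-\chi g_0\le u/4+2\omega.\tag{16}$$
The left inequality and (15) give (13) for $\lambda\ge2$. For $\lambda\le2$, (13) follows from (1), because
$$f-f[\eta]\le\tfrac32De\lambda/\mu_*\le0.4\lambda\le1-e^{-\lambda}.$$

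It remains to bound (14). By (9), applied with $\theta^2$,
$$\sum_\mu\varphi_\mu\eta_\mu^2=O\big(n^{\theta^2}\ln n+n\omega\big).$$
By the right inequality of (16),
$$\sum_i(f[\eta]-u)(\lambda_i')\le Ue^{\theta(H+1)}+U+2n\omega .$$
As $\theta^2\le\theta/(2-\theta)$ and $U=O(\ln n)$, we conclude that
$$\Gamma(\varphi')\le n^{\theta/(2-\theta)}\ln^{O(1)}n .$$
Finally, $\theta/(2-\theta)\to1/(2e-1)$ as $\alpha\to0$. ∎

## VI. SHORT PATTERNS AND OPEN QUESTIONS

Our counterexamples are long, and they do not decide A2 for the lengths up to 14 treated in [1]. However, one entry of the table in [1] is not optimal. For $1^42^23456$, the table lists two probabilities equal to $0.3$ and a continuous part $0.4$. This gives
$$2\cdot0.3^6\cdot0.4^4<3.74\times10^{-5}.$$
One probability $0.4$ together with thirteen probabilities $0.6/13$ gives at least
$$0.4^4\cdot0.6^6\cdot\frac{13\cdot12\cdot11\cdot10\cdot9}{13^6}>3.82\times10^{-5}.$$
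We have not determined the cause of this discrepancy.

Two questions remain. With unboundedly many distinct multiplicities, Theorems 6 and 8 place the worst-case exponent for a stop at $k=m$ between $1/(2e-1)$ and $1/e$, and we do not know its value. Our upper bounds also do not cover searches whose first tie occurs at some $k>m$.

## REFERENCES

[1] J. Acharya, H. Das, A. Orlitsky, and S. Pan, "Algebraic computation of pattern maximum likelihood," in *ISIT*, 2011.

[2] A. Orlitsky, N. Santhanam, K. Viswanathan, and J. Zhang, "On modeling profiles instead of values," in *UAI*, 2004, arXiv:1207.4175.

[3] J. Acharya, A. Orlitsky, and S. Pan, "The maximum likelihood probability of unique-singleton, ternary, and length-7 patterns," in *ISIT*, 2009.

[4] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh, "A unified maximum likelihood approach for optimal distribution property estimation," arXiv:1611.02960, 2016.

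[5] D. S. Pavlichin, J. Jiao, and T. Weissman, "Approximate profile maximum likelihood," arXiv:1712.07177, 2017.

[6] M. Charikar, K. Shiragur, and A. Sidford, "Efficient profile maximum likelihood for universal symmetric property estimation," arXiv:1905.08448, 2019.

[7] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Annals of Statistics*, vol. 11, pp. 86–94, 1983.

[8] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu, "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355, 2025.
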